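# Differentially Private Range Subgraph Counting by Shifting the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Range subgraph counting asks how often a pattern $H$ occurs among the vertices of a graph whose $d$-dimensional attributes lie in a given box. It is known that all such queries on an $n$-vertex graph can be answered under $\varepsilon$-edge differential privacy with additive error $O(\mathrm{GS}_{f_H}\cdot d\cdot\log^{3d+0.5}n/\varepsilon)$, where $\mathrm{GS}_{f_H}$ is the global sensitivity of the count. The known proof projects the occurrences to weighted points and analyzes nested range trees built on these points. We give a short, self-contained proof that builds neither object. Our algorithm returns the exact count plus noise that does not depend on the edges. Privacy follows from one identity about binary strings, and accuracy from one Chernoff bound. The argument treats all dimensions at once, gives an explicit constant, and replaces the factor $d$ by $\sqrt d$.

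## 1 Introduction

Counts of triangles, stars and other small patterns are among the basic statistics of a network. An analyst often wants them for part of the network only, such as the users in a given age group and region. This leads to the following problem.

**Definition 1.1** (Range subgraph counting). *Let $G=(V,E,\mathbf a)$ be an undirected $n$-vertex graph with attributes $\mathbf a:V\to\mathbb R^d$, and fix a pattern graph $H$ of constant size. An* occurrence *is a subgraph isomorphic to $H$, and $f_H(G)$ is the number of occurrences in $G$. A* query *is a box $q=[\ell_1,r_1]\times\dots\times[\ell_d,r_d]$. Its answer is $f_H(G_q)$, where $G_q$ is the subgraph induced by $V_q=\{v:\mathbf a(v)\in q\}$.*

Exact answers can reveal individual edges, so we require differential privacy (DP). As in earlier work, the vertices, attributes and queries are public, and the edges are private. We write $G\sim G'$ if one graph is obtained from the other by adding an edge.

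**Definition 1.2** (Edge DP (Dwork et al., 2006; Nissim et al., 2007)). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in S]\le e^\varepsilon\Pr[\mathcal A(G')\in S]+\delta$ for every event $S$ and every pair $G\sim G'$. It is $\varepsilon$-DP if this holds with $\delta=0$.*

The private problem was introduced in *Differentially Private Range Subgraph Counting* (Anonymous, n.d.). The main theorem of that paper (its Theorem 1) gives an efficient $\varepsilon$-DP algorithm whose maximum error is $O(\mathrm{GS}_{f_H}\cdot d\cdot\log^{3d+0.5}n/\varepsilon)$ with probability at least $1-1/n$. Here $\mathrm{GS}_{f_H}$ is the largest change that one edge can cause in $f_H$.

**Our Contribution** We give a simpler proof of this theorem, in a slightly stronger form. Throughout, $n\ge2$, and $h$ is the least integer with $\binom{2h}{h}>n$. It satisfies $h\le\log_2 n$ for $n\ge 8$, and $h=(\frac12+o(1))\log_2 n$.

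**Theorem 1** (Pure DP Range Subgraph Counting). *For every $\varepsilon>0$ and every fixed pattern $H$, there is an $\varepsilon$-DP algorithm that takes a graph with $d$-dimensional vertex attributes and a query set $Q$, runs in time polynomial in $n$, $d$ and $|Q|$, and returns answers $\widetilde f_H(G_q)$ such that, with probability at least $1-\frac1n$,*

$$\max_{q\in Q}\left|f_H(G_q)-\widetilde f_H(G_q)\right|\le\frac{8\,\mathrm{GS}_{f_H}\sqrt d\;h^{3d+0.5}}{\varepsilon}=O\!\left(\frac{\mathrm{GS}_{f_H}\sqrt d\,\log^{3d+0.5}n}{\varepsilon}\right).$$

*The hidden constant is absolute.*

The proof uses no outside result. Appendix A shows that it also carries over to approximate DP, given a private estimate of the local sensitivity.

**Technical Overview** We draw a pool of independent Laplace variables. Each query is answered by its exact count plus the sum of $m=h^{2d}$ variables from the pool. We choose these variables so that the following holds:

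> For every possible occurrence $K$ there are $m$ variables such that a query uses exactly one of them if its box contains $K$, and none of them otherwise.

Creating $K$ therefore has the same effect on the output as adding $1$ to these $m$ variables. An edge creates at most $\mathrm{GS}_{f_H}$ occurrences, so noise of scale $\mathrm{GS}_{f_H}m/\varepsilon$ hides it. The error of a query is a sum of $m$ independent variables, so it is about $\sqrt m$ times this scale. A union bound costs a further factor $\sqrt{dh}$.

Since the algorithm starts from the exact count, there is no procedure for reassembling counts that must be defined and verified. Table 1 shows what becomes of each part of the earlier proof.

| Step in Anonymous (n.d.) | In this paper |
|---|---|
| Tie-breaking, discretization and projected weights (Definitions 3.1, 3.2; Lemmas 3.5, D.2) | The observation (2) |
| Building and querying nested range trees (Definitions B.1–B.6) | Not needed |
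| Counting visited nodes, by induction on $d$ (Lemmas 3.7, D.4) | The size of a Cartesian product |
| Sensitivity of the weights and of the tree layers (Lemmas 3.6, D.3) | One shift of the noise, from Fact 3.2 |
| Cited concentration inequality (Lemma 2.6) | A direct calculation |

Table 1: The two proofs compared.

### 1.1 Related Work

**DP Range Subgraph Counting** The closest works are Anonymous (n.d.) and Chen et al. (2026). The latter also uses projection and range trees. Its pure DP bound is $c^{O(d)}\,\mathrm{GS}_{f_H}\sqrt{\log(n|Q|)}\log^{3d}n/\varepsilon$ for a constant $c>1$, which Theorem 1 implies. We keep one observation from these works: whether an occurrence lies in a box is decided by $2d$ comparisons of ranks.

**DP Counters and Range Queries** The other ideas we use also have precedents. Adding shared noise to an exact count, and proving privacy by shifting that noise, goes back to the counter of Dwork et al. (2010). Chan et al. (2011) gave a related counter, a multidimensional version of it, and the Chernoff bound for Laplace sums that we specialize. Labels with equally many zeros and ones are due to Andersson & Pagh (2023). Comparing two numbers by intersecting sets of prefixes is the encoding that Lin & Tzeng (2005) used for secure comparison.

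Prefixes can be read as nodes of a binary tree, so our noise belongs to the same family as these tree mechanisms. We claim no new privacy principle. Our contribution is to combine these ideas into a direct proof for subgraph counts.

## 2 Preliminaries

We write $\mathbf 1[\cdot]$ for the indicator of a statement, $\mathbf 1_R$ for the indicator vector of a set $R$, and $K_n$ for the complete graph on $V$. As in earlier work, arithmetic on reals and sampling a Laplace variable take unit time.

**Definition 2.1** (Global sensitivity). $\mathrm{GS}_{f_H}=\max_{G\sim G'}|f_H(G)-f_H(G')|$.

Adding an edge destroys no occurrence, so it creates at most $\mathrm{GS}_{f_H}$ new ones. The maximum is attained when the edge completes $K_n$, so $\mathrm{GS}_{f_H}$ can be computed in polynomial time.

**Laplace distribution** The distribution $\mathrm{Lap}(b)$ is that of $bX$, where $X$ has density $\frac12e^{-|x|}$. Direct integration gives $\mathbb E\,e^{\lambda X}=1/(1-\lambda^2)$ for $|\lambda|<1$.

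**Fact 2.2** (Dwork et al., 2006). *Let $Y$ be a finite vector of independent $\mathrm{Lap}(b)$ variables, and let $\|z\|_1\le\varepsilon b$. Then the probabilities of any event under $Y$ and under $Y+z$ are within a factor $e^\varepsilon$ of each other.*

*Proof.* If $b=0$, then $z=0$. Otherwise the ratio of the two densities at $y$ is $\exp((\|y-z\|_1-\|y\|_1)/b)$, which lies in $[e^{-\varepsilon},e^{\varepsilon}]$. □

**The parameter $h$** By definition, $h\ge2$ and $n+1\le4^h$. For $k\ge3$ we have $\binom{2k}{k}\ge2^{k+1}$, since this holds at $k=3$ and the left side at least doubles at each step. Taking $k=\lfloor\log_2n\rfloor$ gives $h\le\log_2n$ for $n\ge8$. The bounds $4^k/(2k+1)\le\binom{2k}{k}\le 4^k$ give $h=(\frac12+o(1))\log_2n$.

## 3 DP Range Subgraph Counting

### 3.1 The algorithm

List the binary strings with $h$ zeros and $h$ ones in lexicographic order, and call the first $n+1$ of them $\langle0\rangle,\dots,\langle n\rangle$. (Ordinary binary expansions would do for constant $d$. Balanced strings avoid a rounding loss that grows with $d$.)

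**Definition 3.1** (Prefix sets). *For $x\in\{0,\dots,n\}$, let*

$$P(x)=\{\sigma1:\ \sigma1\text{ is a prefix of }\langle x\rangle\},\qquad R(x)=\{\sigma1:\ \sigma0\text{ is a prefix of }\langle x\rangle\},$$

*where $\sigma$ ranges over binary strings, possibly empty. Both sets have exactly $h$ elements.*

A query $q$ imposes $2d$ inequalities on a vertex $v$, namely $\mathbf a_i(v)\ge\ell_i$ and $\mathbf a_i(v)\le r_i$ for $i=1,\dots,d$. Let $x_j(q)$ be the number of vertices that satisfy the $j$-th inequality, and put

$$P_q=P(x_1(q))\times\dots\times P(x_{2d}(q)).$$

This set has $m=h^{2d}$ elements and does not depend on the edges.

**Algorithm 1** $\mathrm{NoisyCount}(G,H,Q,\varepsilon)$

1. Set $b=\mathrm{GS}_{f_H}\cdot m/\varepsilon$.
2. For each $2d$-tuple $s$ of binary strings of length at most $2h$, let $Y_s\sim\mathrm{Lap}(b)$, independently. Sample $Y_s$ when it is first needed, and store it.
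3. For each $q\in Q$, output $\widetilde f_H(G_q)=f_H(G_q)+\sum_{s\in P_q}Y_s$.

### 3.2 The analysis

The proof rests on one identity.

**Fact 3.2.** *For all $x,c\in\{0,\dots,n\}$,*

$$|P(x)\cap R(c)|=\mathbf 1[x>c].\tag{1}$$

*Proof.* A string $\sigma1$ lies in both sets exactly when $\langle x\rangle$ begins with $\sigma1$ and $\langle c\rangle$ begins with $\sigma0$. Such a $\sigma$ must be the longest common prefix of the two labels, so there is at most one. By the definition of lexicographic order, there is one if and only if $x>c$. □

**Privacy** We show that an extra edge can be traded for a small shift of the noise.

**Lemma 3.3.** *For all $d\ge 1$, the output of NoisyCount is $\varepsilon$-DP.*

*Proof.* Let $K$ be an occurrence of $H$ in $K_n$. As the endpoint in the $j$-th inequality varies, the sets of vertices satisfying it form a chain under inclusion, whose largest member is $V$. Let $c_j+1$ be the size of the smallest member containing $V(K)$. Then, for every query $q$,

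$$V(K)\subseteq V_q\iff x_j(q)>c_j\ \text{ for all } j=1,\dots,2d.\tag{2}$$

Put $R_K=R(c_1)\times\dots\times R(c_{2d})$, a set of size $m$. By (1) and (2),

$$|P_q\cap R_K|=\prod_{j=1}^{2d}\mathbf 1[x_j(q)>c_j]=\mathbf 1[V(K)\subseteq V_q].\tag{3}$$

Now let $G'$ be $G$ with one edge added. Let $z=\sum_K\mathbf 1_{R_K}$, where $K$ ranges over the at most $\mathrm{GS}_{f_H}$ occurrences that this edge creates. Then $\|z\|_1\le\mathrm{GS}_{f_H}\cdot m=\varepsilon b$. Summing (3) over these occurrences gives $\sum_{s\in P_q}z_s=f_H(G'_q)-f_H(G_q)$. Hence, for all $q$ at once,

$$f_H(G'_q)+\sum_{s\in P_q}Y_s=f_H(G_q)+\sum_{s\in P_q}(Y_s+z_s).$$

So the output on $G'$ with noise $Y$ equals the output on $G$ with noise $Y+z$. Fact 2.2 gives the privacy inequality in both directions. □

**Utility** It remains to bound the noise.

**Lemma 3.4.** *With probability at least $1-\frac1n$, every query has error at most $8b\sqrt{dhm}=8\,\mathrm{GS}_{f_H}\sqrt d\,h^{3d+0.5}/\varepsilon$.*

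*Proof.* The error of $q$ is $bZ_q$, where $Z_q$ is a sum of $m$ independent $\mathrm{Lap}(1)$ variables. Let $\lambda=\sqrt{dh/m}$. Since $h\ge2$, we have $\lambda^2=d/h^{2d-1}\le\frac12$, and therefore

$$\mathbb E\,e^{\pm\lambda Z_q}=(1-\lambda^2)^{-m}\le e^{2\lambda^2m}=e^{2dh}.$$

By Markov's inequality and $e^6>4^4$,

$$\Pr\left[|Z_q|>8\sqrt{dhm}\right]\le2e^{2dh-8dh}\le2\cdot4^{-4dh}.$$

The error depends on $q$ only through $(x_1(q),\dots,x_{2d}(q))$, which takes at most $(n+1)^{2d}\le4^{2dh}$ values. By a union bound, the failure probability is at most $2\cdot4^{-2dh}\le4^{-h}<\frac1n$. □

Lemmas 3.3 and 3.4 give the privacy and error claims of Theorem 1 for every $d$, even when $Q$ is the set of all boxes.

**Running time** Let $k=|V(H)|$. Listing the labels takes polynomial time. Each query then needs $O(dn)$ comparisons, one exact count, and $m$ look-ups of noise variables. Algorithm 1 is thus efficient whenever $m=n^{O(1)}$. This covers $d=O(\log n/\log\log n)$, the range in which Chen et al. (2026) show that the range tree algorithm is efficient.

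To obtain polynomial time for every $d$, run Algorithm 1 if $m\le n^{2k}$. If $m>n^{2k}$, the claimed bound is weak enough for the naive method. For each of the at most $n^k$ occurrences in $K_n$, take the bit saying whether it is present in $G$, and add independent $\mathrm{Lap}(\mathrm{GS}_{f_H}/\varepsilon)$ noise. Answer $q$ by summing the noisy bits of the occurrences inside $V_q$.

An edge changes at most $\mathrm{GS}_{f_H}$ bits, so this is $\varepsilon$-DP by Fact 2.2. Since $\Pr[|\mathrm{Lap}(1)|>t]=e^{-t}$, with probability at least $1-\frac1n$ no noise term exceeds $\ln(n^{k+1})\,\mathrm{GS}_{f_H}/\varepsilon\le2n^k\,\mathrm{GS}_{f_H}/\varepsilon$ in absolute value. Every error is then at most $2n^{2k}\,\mathrm{GS}_{f_H}/\varepsilon\le2h^{2d}\,\mathrm{GS}_{f_H}/\varepsilon$. This completes the proof of Theorem 1. □

## 4 Conclusion

The pure DP bound for range subgraph counting follows from identity (3), which turns each new occurrence into a shift of $h^{2d}$ noise variables. The resulting algorithm reads the edges only through the exact answers, so it can be placed on top of any exact non-private counting method. We have not improved the exponent $3d+0.5$. For constant $d$ and $\varepsilon$, Chen et al. (2026) prove a lower bound of $\Omega(\mathrm{GS}_{f_H}\log^{d-1}n)$, and it would be interesting to close this gap.

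## References

Joel Daniel Andersson and Rasmus Pagh. A smooth binary mechanism for efficient private continual observation. In *NeurIPS*, 2023. arXiv:2306.09666.

Anonymous. Differentially private range subgraph counting. Manuscript under double-blind review, n.d.

T.-H. Hubert Chan, Elaine Shi, and Dawn Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

Xian Chen, Ruobing Bai, and Pan Peng. Differentially private range subgraph counting. arXiv:2606.08179, 2026.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

Vishesh Karwa, Sofya Raskhodnikova, Adam Smith, and Grigory Yaroslavtsev. Private analysis of graph structure. *Proceedings of the VLDB Endowment*, 4(11), 2011.

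Hsiao-Ying Lin and Wen-Guey Tzeng. An efficient solution to the millionaires' problem based on homomorphic encryption. In *ACNS*, 2005.

Dung Nguyen, Mahantesh Halappanavar, Venkatesh Srinivasan, and Anil Vullikanti. Faster approximate subgraph counts with privacy. In *NeurIPS*, 2023.

Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

## A Approximate DP Range Subgraph Counting

This appendix is not needed for Theorem 1. Let $\mathrm{LS}(G)=\max_{G'\sim G}|f_H(G)-f_H(G')|$ be the local sensitivity. Following Karwa et al. (2011), Anonymous (n.d.) obtains an approximate DP variant by replacing $\mathrm{GS}_{f_H}$ with a private upper estimate of $\mathrm{LS}(G)$, taken from Nguyen et al. (2023). Our algorithm accepts any such estimate.

**Theorem 2.** *Let $\mathcal B$ be an $(\varepsilon_1,\delta_1)$-DP algorithm with nonnegative output such that $\Pr[\mathcal B(G)\ge\mathrm{LS}(G)]\ge1-\delta_2$ for every $G$. Then Algorithm 1, run with $\mathcal B(G)$ in place of $\mathrm{GS}_{f_H}$, is $(\varepsilon_1+\varepsilon,\delta_1+\delta_2)$-DP. With probability at least $1-\frac1n$, its maximum error is at most $8\,\mathcal B(G)\sqrt d\,h^{3d+0.5}/\varepsilon$.*

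*Proof.* For the error bound, condition on $\mathcal B(G)$ and apply the proof of Lemma 3.4.

For privacy, fix $G\sim G'$ and an event $S$. Let $p_G(u)$ be the probability of $S$ when the algorithm runs on $G$ with the number $u$ in place of $\mathrm{GS}_{f_H}$, and let $g(u)=\min\{1,e^\varepsilon p_{G'}(u)\}$. The two graphs differ in at most $\mathrm{LS}(G)$ occurrences, so the proof of Lemma 3.3 gives $p_G(u)\le g(u)$ whenever $u\ge\mathrm{LS}(G)$. Hence

$$\mathbb E\,p_G(\mathcal B(G))\le\delta_2+\mathbb E\,g(\mathcal B(G))\le\delta_1+\delta_2+e^{\varepsilon_1}\,\mathbb E\,g(\mathcal B(G'))\le\delta_1+\delta_2+e^{\varepsilon_1+\varepsilon}\,\mathbb E\,p_{G'}(\mathcal B(G')).$$

The middle step applies the privacy of $\mathcal B$ to the events $\{g>t\}$ and integrates over $t\in[0,1]$. □
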